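\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\bfU}{{\mathbf U}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}
\title[Polar codes for interactive function computation]{Polar Codes for Interactive Function Computation:\\ A Coupling Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gulcu and Barg proved that polar codes attain the rate regions of Ma, Ishwar, and Gupta for interactive computation of functions of finite memoryless sources, both for two terminals and for collocated networks. We give a short proof of this theorem, with the same rates, error probability $O(2^{-N^\beta})$ for every $\beta<1/2$, and $O(N\log N)$ arithmetic operations at blocklength $N$. Beyond the standard facts on source polarization, it uses one application of Jensen's inequality and one union bound, which covers all the rounds and all the terminals together.
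\end{abstract}
\maketitle

\section{Introduction}
Terminals that need only a function of their observations can often communicate less than they would to exchange the observations themselves. The study of such savings goes back to K\"orner and Marton \cite{KM}, who treated the modulo-two sum, and to Orlitsky and Roche \cite{OR}, who treated general functions with one or two messages. For any fixed number of messages, the rate region was found by Ma and Ishwar \cite{MI} for two terminals and by Ma, Ishwar, and Gupta \cite{MIG} for collocated networks.

Gulcu and Barg \cite{GB} showed that both regions are attained by Ar{\i}kan's polar codes \cite{A09}, building on polar schemes for lossless compression \cite{A10}, lossy compression \cite{KU}, and asymmetric channels \cite{HY}. The difficulty is that the terminals generate sequences whose distribution is not quite the one for which the code was designed. The usual remedy has two stages: bound the variational distance between the two distributions, and then transfer an estimate of the decoding error from one to the other. This is the route taken for a single message in \cite{KU} and recently in \cite{HAP}, and its first stage can be shortened with the chain rule for divergence \cite{CBK}. In \cite{GB} the coordinates are divided into four classes, and the distance is bounded first for the transmitter. The distance for the receiver and the agreement of the terminals are then established by a joint induction on the coordinates. A second induction handles the rounds, and continuity of entropy yields the function values.

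The proof given here never works with the distribution induced by the code. The terminals share a uniform random threshold for each coordinate, and they decide every bit that they are not told by one rule: compare the threshold with one's own conditional probability of that bit. Now imagine an observer who sees all the sources and follows the same rule through all the rounds. The observer's string has \emph{exactly} the ideal distribution. Up to the first position at which some terminal departs from this string, everybody computes with the observer's bits. The probability of a first departure can therefore be bounded under the ideal distribution, where it is controlled by a difference of two Bhattacharyya parameters. Agreement, proximity of the distributions, and correctness of the function values all follow from this one bound.

The ingredients have earlier sources. Shared thresholds were used to compress interactive protocols by Barak, Braverman, Chen, and Rao \cite{BBCR}, whose parties locate their disagreements by further interaction. They were combined with the polar transform in the channel simulation scheme of Sriramu, Barsz, Polito, and Wagner \cite{SBPW}. Its extension by Ozyilkan et al.\ \cite{OSEWB} is closest to our protocol: it uses the same decision rule, for one message and without side information; see also \cite{RPK,RK} for multilevel versions. In those schemes the encoder reproduces the decoder's guesses and sends corrections, which it cannot do when the guesses depend on the decoder's private observation. Bounding a first error with the true past supplied is Ar{\i}kan's method for successive cancellation \cite{A09}. What we add is the observation that no disagreement has to be located or corrected once the fixed set of bits of \cite{GB} is sent, and that a single reference string then accounts for the whole interaction.

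Sect.~\ref{sect:problem} states the problems and Sect.~\ref{sect:prelim} collects the tools. The two-terminal theorem is proved in Sect.~\ref{sect:main}, the key step being Lemma~\ref{lem:coupling}. The collocated case follows by substitution in Sect.~\ref{sect:networks}. Our protocol transmits the same coordinates as that of \cite{GB}, but shares real numbers rather than bits. Nothing is lost by this change: the shared randomness can be fixed without increasing the probability of a wrong function value, and Appendix~\ref{sect:original} shows that the same coupling also applies to the unmodified protocol of \cite{GB}.

\section{Problem statement}\label{sect:problem}
All sources and auxiliary random variables take finitely many values. A bar denotes a block of $N$ letters, as in $\bar X=(X(1),\dots,X(N))$, and functions act on blocks letter by letter. We write $U^{1:i}=(U^1,\dots,U^i)$ and $[N]=\{1,\dots,N\}$. Logarithms are binary. The distributions, the number of terminals, and the number $t$ of rounds stay fixed as $N\to\infty$.

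\subsection{Two-terminal network}
Let $(\bar X,\bar Y)$ consist of $N$ independent copies of a pair $(X,Y)$. Terminal A sees $\bar X$ and wants $f_A(\bar X,\bar Y)$, while Terminal B sees $\bar Y$ and wants $f_B(\bar X,\bar Y)$.

\begin{defn}\label{def:code}
In a $t$-round code, the $i$th message belongs to a finite set $\cM_i$ and is sent by A for odd $i$ and by B for even $i$. Every message and every final output of a terminal is a function of its source block and the earlier messages. A tuple $(R_1,\dots,R_t)$ is achievable if, for every $\epsilon>0$ and all large $N$, some code has $\frac1N\log|\cM_i|\le R_i+\epsilon$ for all $i$ and outputs a wrong block with probability at most $\epsilon$.
\end{defn}

\begin{theorem}[\cite{MI}]\label{thm:MI}
A tuple is achievable if and only if there are random variables $U^{1:t}$ such that
\begin{gather}
U^i\to(X,U^{1:i-1})\to Y\ \ (i\text{ odd}),\qquad U^i\to(Y,U^{1:i-1})\to X\ \ (i\text{ even}),\label{eq:markov2}\\
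H(f_A(X,Y)|X,U^{1:t})=H(f_B(X,Y)|Y,U^{1:t})=0,\label{eq:entropy2}
\end{gather}
and $R_i\ge\rho_i$ for all $i$, where $\rho_i=I(X;U^i|Y,U^{1:i-1})$ for odd $i$ and $\rho_i=I(Y;U^i|X,U^{1:i-1})$ for even $i$.
\end{theorem}

\subsection{Multiterminal collocated networks}
Here there are $m$ independent memoryless sources $X^1,\dots,X^m$, and Terminal $j$ sees $\bar X^j$. The $i$th message is broadcast to everyone by Terminal $j(i)=((i-1)\bmod m)+1$. A sink, which hears the messages and has no source, must output $f(\bar X^1,\dots,\bar X^m)$. In other respects codes and achievability are as in Definition~\ref{def:code}.

\begin{theorem}[\cite{MIG}]\label{thm:MIG}
A tuple is achievable if and only if there are random variables $U^{1:t}$ such that
\begin{equation}\label{eq:condm}
U^i\to(X^{j(i)},U^{1:i-1})\to X^{1:m}\ \ (i\in[t]),\qquad H(f(X^{1:m})|U^{1:t})=0,
\end{equation}
and $R_i\ge I(X^{j(i)};U^i|U^{1:i-1})$ for all $i$.
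\end{theorem}

These two theorems identify the rates to be attained. Neither is used in the construction or its analysis.

\section{Preliminaries on polar coding}\label{sect:prelim}
Put $z(x)=2\sqrt{x(1-x)}$. The Bhattacharyya parameter of a bit $V$ given a random variable $C$ is
$$
Z(V|C)=E\,z\big(P(V=1|C)\big)\in[0,1].
$$
For $N=2^n$, $n\ge1$, let $G_N=B_N\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes n}$, where $B_N$ is the bit-reversal permutation matrix. Over ${\mathbb F}_2$ the matrix $G_N$ is its own inverse.

\subsection{Source coding}\label{sect:source}
Let $(\bar U,\bar C)$ consist of $N$ independent copies of a pair $(U,C)$ with $U$ binary. Write $(V_1,\dots,V_N)=\bar UG_N$ and $V_{<j}=(V_1,\dots,V_{j-1})$. Fix $\gamma\in(0,1/2)$, put $\delta=2^{-N^\gamma}<1/2$, and define
\begin{align*}
\cH_{U|C}&=\{j\in[N]: Z(V_j|\bar C,V_{<j})\ge1-\delta\},\\
\cL_{U|C}&=\{j\in[N]: Z(V_j|\bar C,V_{<j})\le\delta\}.
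\end{align*}
We quote two standard facts, which are also the starting point of \cite{GB}. The first is the source polarization theorem (\cite{A10,AT,HY}; see also \cite{ST}):
\begin{equation}\label{eq:polar}
\frac{|\cH_{U|C}|}{N}\to H(U|C),\qquad \frac{|\cL_{U|C}|}{N}\to1-H(U|C).
\end{equation}
The second is the successive cancellation recursion \cite{A09,A10}. Given $\bar c$, and with the bits $v_1,v_2,\dots$ supplied one at a time, it evaluates the probabilities $P(V_j=1|\bar C=\bar c,V_{<j}=v_{<j})$, $j\in[N]$, in $O(N\log N)$ operations in total. Multiplication by $G_N$ has the same cost. As usual, arithmetic on real numbers has unit cost and the offline design of the code is not counted. Probabilities conditioned on impossible events may be given arbitrary values.

\subsection{Comparing two conditional probabilities}
The next lemma is an analogue of Pinsker's inequality for the Bhattacharyya parameter.

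\begin{lemma}\label{lem:gap}
Let $V$ be a bit, let $C'$ be a function of $C$, and put $p=P(V=1|C)$, $q=P(V=1|C')$. Then
$$
2\,(E|p-q|)^2\le Z(V|C')-Z(V|C).
$$
In particular, $Z(V|C)\le Z(V|C')$.
\end{lemma}
\begin{proof}
On $(0,1)$ we have $z''=-4/z^3\le-4$, so $z(x)+2x^2$ is concave on $[0,1]$. Since $q=E[p|C']$, Jensen's inequality gives $Ez(p)+2Ep^2\le Ez(q)+2Eq^2$. Finally, $Ep^2-Eq^2=E(p-q)^2\ge(E|p-q|)^2$.
\end{proof}

\section{Polar codes for the two-terminal problem}\label{sect:main}
In this section we prove the following form of the theorem of Gulcu and Barg. By the \emph{ideal distribution} $P$ we mean that of $N$ independent copies of the sources together with $U^{1:t}$, and we write $\bfU=(\bar U^1,\dots,\bar U^t)$.

\begin{theorem}\label{thm:main}
Let $U^{1:t}$ satisfy \eqref{eq:markov2} and \eqref{eq:entropy2}, and let $0<\beta<1/2$. For $N=2^n$ there is a $t$-round polar-coded protocol, with shared randomness and messages of fixed length, such that:
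\begin{enumerate}
\item[(i)] the rate of the $i$th message tends to $\rho_i$;
\item[(ii)] the terminals obtain versions of $\bfU$ that coincide with probability $1-O(2^{-N^\beta})$, and the joint distribution of each version with the sources is within $L_1$ distance $O(2^{-N^\beta})$ of $P$;
\item[(iii)] all function values are computed correctly with probability $1-O(2^{-N^\beta})$;
\item[(iv)] each terminal performs $O(N\log N)$ operations.
\end{enumerate}
Moreover, there are deterministic polar-coded protocols, one for every blocklength $N$, that satisfy {\rm(i)}, {\rm(iii)}, and {\rm(iv)}. Hence polar codes attain the entire region of Theorem~\ref{thm:MI}.
\end{theorem}

Let $W=(X,Y)$, and let $(S^i,T^i)$ be $(X,Y)$ for odd $i$ and $(Y,X)$ for even $i$. Thus $S^i$ and $T^i$ are functions of $W$, the transmitter of round $i$ sees $\bar S^i$, every other terminal sees $\bar T^i$, and
\begin{equation}\label{eq:model}
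U^i\to(S^i,U^{1:i-1})\to W,\qquad \rho_i=I(W;U^i|T^i,U^{1:i-1}).
\end{equation}
The protocol and its analysis use only these properties. In particular, the number of terminals and the order in which they transmit play no role.

Fix $\gamma\in(\beta,1/2)$ in the definition of $\delta$. Until Sect.~\ref{sect:general} we take the $U^i$ to be binary.

\subsection{Communication protocol}
Concatenate the transformed blocks of all the rounds into one string
$$
V=(V_1,\dots,V_{tN})=(\bar U^1G_N,\dots,\bar U^tG_N).
$$
Round $i$ occupies the positions $\cK_i=\{(i-1)N+1,\dots,iN\}$. Whenever a position $k$ is under discussion, $i$ denotes its round. Using the ideal distribution, define
\begin{align*}
p_k(\bar s,v_{<k})&=P(V_k=1|\bar S^i=\bar s,V_{<k}=v_{<k}),\\
q_k(\bar\tau,v_{<k})&=P(V_k=1|\bar T^i=\bar\tau,V_{<k}=v_{<k}),
\end{align*}
and let the set of transmitted positions be $\cI=[tN]\setminus(\cH\cup\cL)$, where
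$$
\cH=\{k: Z(V_k|\bar W,V_{<k})\ge1-\delta\},\qquad \cL=\{k: Z(V_k|\bar T^i,V_{<k})\le\delta\}.
$$

The terminals share thresholds $\omega_1,\dots,\omega_{tN}$, uniform on $[0,1]$ and independent of each other and of the sources. Each terminal builds its own string $v$ from left to right, always using its own earlier bits.

\medskip
\emph{Round $i$:} For $k\in\cK_i$ the transmitter sets
$$
v_k=\one\{\omega_k<p_k(\bar S^i,v_{<k})\},
$$
and it sends the bits in positions $\cI\cap\cK_i$. A receiver copies these bits, and at the other positions $k\in\cK_i$ it sets
$$
v_k=\one\{\omega_k<q_k(\bar T^i,v_{<k})\}.
$$
Each terminal multiplies its $N$ new bits by $G_N$ to get its version of $\bar U^i$.

\subsection{Analysis of the protocol}
Since $G_N$ is invertible, knowing $V_{<k}$ is the same as knowing $\bar U^1,\dots,\bar U^{i-1}$ and the earlier bits of round $i$. Round $i$ is therefore an instance of Sect.~\ref{sect:source}, with $U=U^i$ and with $U^{1:i-1}$ included in the side information. In particular, $p_k$ and $q_k$ are computed by successive cancellation, which proves (iv). Next we check (i).

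\begin{lemma}\label{lem:rate}
The sets $\cH$ and $\cL$ are disjoint, and $|\cI\cap\cK_i|/N\to\rho_i$.
\end{lemma}
\begin{proof}
Disjointness follows from Lemma~\ref{lem:gap} and $\delta<1/2$. Up to a shift of indices, $\cH\cap\cK_i$ is $\cH_{U^i|(W,U^{1:i-1})}$ and $\cL\cap\cK_i$ is $\cL_{U^i|(T^i,U^{1:i-1})}$. By \eqref{eq:polar},
\[
|\cI\cap\cK_i|/N\to H(U^i|T^i,U^{1:i-1})-H(U^i|W,U^{1:i-1})=\rho_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coupling}
The string $V$ can be realized as a function of the sources and the thresholds so that $(\bar W,V)$ has exactly the ideal distribution and
$$
\Pr\{\text{the string of some terminal differs from }V\}\le tN\sqrt\delta.
$$
\end{lemma}
\begin{proof}
The letters are independent under $P$, so \eqref{eq:model} gives the Markov chain $\bar U^iG_N\to(\bar S^i,\bar U^1,\dots,\bar U^{i-1})\to\bar W$. It remains valid after conditioning on initial bits of $\bar U^iG_N$. Thus, under $P$,
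\begin{equation}\label{eq:key}
p_k(\bar S^i,V_{<k})=P(V_k=1|\bar W,V_{<k}).
\end{equation}
Now generate $V$ from the actual sources and thresholds by
\begin{equation}\label{eq:ref}
V_k=\one\{\omega_k<p_k(\bar S^i,V_{<k})\},\qquad k=1,\dots,tN.
\end{equation}
The threshold $\omega_k$ is independent of $(\bar W,V_{<k})$. By \eqref{eq:key}, each $V_k$ has the ideal conditional distribution given $(\bar W,V_{<k})$, and so $(\bar W,V)$ has distribution $P$.

From here on, $p_k$ and $q_k$ stand for $p_k(\bar S^i,V_{<k})$ and $q_k(\bar T^i,V_{<k})$. Suppose that some terminal's string differs from $V$, and let $k$ be the least position at which this happens for any terminal. Then all the terminals have the prefix $V_{<k}$, so the transmitter's $k$th bit is $V_k$ by \eqref{eq:ref}. The wrong bit thus belongs to a receiver and was not copied. Hence $k\notin\cI$, and the event
$$
F_k=\big\{\one\{\omega_k<p_k\}\ne\one\{\omega_k<q_k\}\big\}
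$$
occurs. As $\omega_k$ is independent of $(p_k,q_k)$, we have $\Pr(F_k)=E|p_k-q_k|$, an expectation under $P$. By \eqref{eq:key} and Lemma~\ref{lem:gap},
$$
2\Pr(F_k)^2\le Z(V_k|\bar T^i,V_{<k})-Z(V_k|\bar W,V_{<k})\le\delta\qquad(k\in\cH\cup\cL),
$$
where the last step holds because both parameters lie in $[0,1]$. A union bound over $k\notin\cI$ finishes the proof.
\end{proof}

\subsection{Computing the functions}\label{sect:compute}
Obtain $\bfU$ from the string $V$ of Lemma~\ref{lem:coupling} by applying $G_N$ to each block. Then $(\bar W,\bfU)$ has distribution $P$, and every terminal's version equals $\bfU$ outside an event of probability at most
$$
\epsilon_N=tN2^{-N^\gamma/2}=O(2^{-N^\beta}).
$$
Random variables that differ with probability at most $\epsilon_N$ have distributions within $L_1$ distance $2\epsilon_N$. This proves (ii).

By \eqref{eq:entropy2} there are maps $\phi_A,\phi_B$ such that $f_A(X,Y)=\phi_A(X,U^{1:t})$ and $f_B(X,Y)=\phi_B(Y,U^{1:t})$ almost surely. Since $(\bar W,\bfU)$ has distribution $P$, these identities hold almost surely at each of its $N$ letters. Each terminal applies its map to its source block and its version of $\bfU$, in $O(N)$ operations. The probability of any wrong output is at most $\epsilon_N$, which proves (iii).

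\subsection{General alphabets, general blocklengths, and deterministic codes}\label{sect:general}
For a nonbinary $U^i$ we use the splitting into bits suggested in \cite{GB}. Embed its alphabet in $\{0,1\}^r$, write $U^i=(U^{i,1},\dots,U^{i,r})$, and replace round $i$ by $r$ binary rounds with the same transmitter. These rounds satisfy the Markov condition in \eqref{eq:model}, because
$$
I(W;U^{i,l}|S^i,U^{1:i-1},U^{i,1:l-1})\le I(W;U^i|S^i,U^{1:i-1})=0.
$$
The transmitter receives nothing between them, so their $r$ messages can be sent as one. Its rate tends to $\sum_l I(W;U^{i,l}|T^i,U^{1:i-1},U^{i,1:l-1})=\rho_i$.

For an arbitrary large $N$, let $M$ be the largest power of two not exceeding $N/\log N$. Pad the sources to $M\lceil N/M\rceil=N(1+o(1))$ letters with dummy copies of $W$ drawn from the shared randomness. Run the protocol in parallel on the blocks of length $M$, with an exponent $\beta'\in(\beta,1/2)$. Properties (i) and (iv) persist, and the error probability is $O(2^{-M^{\beta'}}\log N)=O(2^{-N^\beta})$.

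Finally, the probability of a wrong output is an average over the shared randomness, which is independent of the sources. Fix a value of this randomness that does at least as well as the average. The result is a deterministic code with the same message lengths and complexity. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Polar codes for collocated networks}\label{sect:networks}
\begin{theorem}\label{thm:collocated}
Let $U^{1:t}$ satisfy \eqref{eq:condm}, and let $0<\beta<1/2$. All the conclusions of Theorem~\ref{thm:main} hold for the collocated network, with $\rho_i=I(X^{j(i)};U^i|U^{1:i-1})$ and with the sink counted among the terminals. Hence polar codes attain the entire region of Theorem~\ref{thm:MIG}.
\end{theorem}
\begin{proof}
Take $W=X^{1:m}$, $S^i=X^{j(i)}$, and $T^i$ constant. The Markov chain in \eqref{eq:condm} is the one in \eqref{eq:model}, and it gives $I(W;U^i|U^{1:i-1})=\rho_i$. Therefore Sect.~\ref{sect:main} applies, the sink being a receiver in every round. In Sect.~\ref{sect:compute} the sink uses a map $\phi$ with $f(X^{1:m})=\phi(U^{1:t})$ almost surely, which exists by \eqref{eq:condm}.
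\end{proof}

\section{Conclusion}
Both achievability results of \cite{GB} follow from comparing the terminals with one string that has exactly the ideal distribution. The Markov conditions ensure that the current transmitter can continue this string, and polarization ensures that the receivers can follow it at the optimal rate. Interaction enters the analysis only through the length $tN$ of the string.

\appendix
\section{The original protocol of Gulcu and Barg}\label{sect:original}
This appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:collocated}. It shows that the coupling also applies to the protocol of \cite{GB}, in which only fair bits are shared.

Let the $U^i$ be binary and $N=2^n$. Write $V'_{<k}$ for the part of $V_{<k}$ that lies in the round of $k$, and put
$$
r_k=P(V_k=1|V'_{<k}),\qquad \cD=\{k:Z(V_k|V'_{<k})\le\delta\}.
$$
By Lemma~\ref{lem:gap} we have $\cD\subseteq\cL$, and by \eqref{eq:key} the set $\cH$ is unchanged if $\bar W$ is replaced by $\bar S^i$ in its definition. Since $\cH\cap\cL=\emptyset$, the sets called ${\mathcal F}_r$, ${\mathcal F}_d$, $\cI'$ in \cite{GB} are, round by round, our $\cH$, $\cD$, $\cI$. Their protocol is as follows, with each terminal evaluating probabilities on its own past.
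\begin{itemize}
\item On $\cH$, all the terminals use a shared fair bit.
\item On $\cD$, each terminal privately draws a Bernoulli$(r_k)$ bit.
\item Elsewhere the transmitter privately draws a Bernoulli$(p_k)$ bit. A receiver copies it if $k\in\cI$, and privately draws a Bernoulli$(q_k)$ bit if $k\in\cL\setminus\cD$.
\end{itemize}

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:collocated}, with binary $U^i$, $N=2^n$, and $\gamma\in(\beta,1/2)$, this protocol satisfies {\rm(i)--(iv)}.
\end{proposition}
\begin{proof}
Properties (i) and (iv) hold as before. Realize the shared bits as $\one\{\omega_k<1/2\}$ and the transmitter's Bernoulli$(p_k)$ draws as $\one\{\omega_k<p_k\}$, and give every other draw a fresh independent threshold. This does not alter the distribution of the protocol. Define $V$ by \eqref{eq:ref}. At the first position $k$ where a terminal departs from $V$, all probabilities are evaluated on $V_{<k}$, and one of the following two events occurs.

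(a) $k\in\cH$ and the shared bit differs from $V_k$. Since $z(x)=\sqrt{1-(2x-1)^2}\le1-2(x-\frac12)^2$ and $Ez(p_k)\ge1-\delta$, this has probability $E|p_k-\frac12|\le\sqrt\delta$.

(b) $k\in\cL$ and a fresh draw differs from $V_k$. Its parameter is $a=r_k$ if $k\in\cD$, and $a=q_k$ otherwise. Given the conditioning variables in the definition of $a$, the draw and $V_k$ are independent Bernoulli$(a)$ bits. They differ with probability $2E[a(1-a)]\le Ez(a)\le\delta$.

With $\ell$ terminals, Lemma~\ref{lem:coupling} therefore holds with the bound $tN(\sqrt\delta+\ell\delta)$, and (ii) and (iii) follow as in Sect.~\ref{sect:compute}.
\end{proof}

\end{document}
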